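# Successor Feature Transfer across Dissimilar Environments Converges to the Target Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

Abdolshah et al. (2021) transfer successor features between environments with different rewards and dynamics. They pool source and target observations in Gaussian Processes and act by generalised policy improvement. Their main bound, like later ones, contains dissimilarity terms that no amount of target data reduces. We remove this floor. When target observations measure the policy currently in use and their inputs cover the state-action space, the same estimator and greedy rule converge to the optimal target policy, for arbitrary sources. The loss after $m$ observations is $\tilde O(m^{-1/2})$, with polynomial dependence on the horizon. With Boltzmann exploration during adaptation, the leading term is linear in the horizon and minimax optimal up to logarithms. The main tool is a finite-time bound for greedy policy iteration on a running average of noisy evaluations. We also show that the original inequality is false as stated.

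## 1 Introduction

A reinforcement learning (RL) agent that has solved some tasks should be able to solve a related one with little new data. Successor features (Dayan, 1993; Barreto et al., 2017) allow this when only the reward changes. Stored policies are evaluated under the new reward and combined by Generalised Policy Improvement (GPI). The loss is bounded by the distance to the nearest source plus an estimation error (Barreto et al., 2017; 2018).

Several works allow the dynamics to be wrong or different. Abdolshah et al. (2021) introduced Successor Features for Dissimilar Environments (SFDE), in which a Gaussian Process (GP) treats source samples as noisy target samples. Their Theorem 2 has a reward term, a dynamics term and a GP term, and only the last decreases with data. Alegre et al. (2023) combine GPI with an approximate model, and Nikulski et al. (2026) give a GPI bound for linearly parametrised dynamics. These bounds also keep a fixed mismatch term. For a fixed policy, the effect of a mismatch is known exactly (Lobel & Parr, 2024). Guo (2026) studies a different, multi-task GP estimator for offline Q-learning.

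The mismatch can be removed by running another algorithm, such as model-corrected value iteration (Rakhsha et al., 2024) or policy iteration with fresh data for each policy (Weisz et al., 2022). SFDE is harder to analyse because it keeps data from outdated policies and acts greedily on their average. This makes it a form of *optimistic policy iteration*. Tsitsiklis (2002) proved asymptotic convergence of the synchronous tabular version, and Liu (2021) and Winnicki & Srikant (2023) gave asymptotic extensions. The finite-sample bound of Chen et al. (2024) is for a variant that evaluates each policy accurately before changing it. Rates for averaged evaluations are available when the policy is regularised (Abbasi-Yadkori et al., 2019; Vieillard et al., 2020; Lazic et al., 2021). *To our knowledge, no polynomial rate was known for the greedy rule, even in the tabular case.*

We prove such a rate. The difficulty is that noise can make a greedy policy switch often, and each switch adds to its regret. We show that, on every time interval, the cost of switching is paid for by an improvement of the policy, up to the noise on that interval. A random partition of time then makes these improvements telescope. Our contributions are:

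- a bound for the GP-based GPI policy in which every term vanishes with target data (Theorem 2, Corollaries 1 and 2);
- a bound with optimal horizon dependence in its leading term, under Boltzmann exploration (Theorem 3, Proposition 2); and
- a counterexample to the original theorem, which also shows that GPI retains a floor if only the source policies are evaluated (Proposition 1).

## 2 Background

### 2.1 Reinforcement Learning

The target is a finite Markov Decision Process (MDP) with states $\mathcal S$, at least two actions $\mathcal A$, transitions $P$, rewards $r\in[0,1]$ and discount $\gamma\in(0,1)$. Let $\mathbb X=\mathcal S\times\mathcal A$ and $H=1/(1-\gamma)$. Policies are stationary, and $f(s,\pi)$ means $\sum_a\pi(a|s)f(s,a)$. We write $\|\cdot\|$ for the maximum norm and $|\cdot|$ for the Euclidean norm.

The value functions $V^\pi,Q^\pi,V^*,Q^*$ and the advantage $A^\pi(s,a)=Q^\pi(s,a)-V^\pi(s)$ refer to the target. We bound the loss
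$$\mathcal L(\pi)=\|V^*-V^\pi\|,$$
which dominates $Q^*(s,a)-Q^\pi(s,a)$ at every pair.

The matrix $G_\pi=(I-\gamma P_\pi)^{-1}$ has row sums $H$ and satisfies $G_\pi\ge I$ entrywise. We use the performance difference identity (Kakade & Langford, 2002):
$$V^{\pi'}-V^{\pi}=G_{\pi'}A^\pi(\cdot,\pi').\tag{1}$$

### 2.2 Successor Features

Let $r=\phi^\top w$ with $\phi:\mathbb X\to\mathbb R^D$ and $\phi_{\max}=\max_x|\phi(x)|$. The successor features $\psi^\pi(x)$ are the expected discounted sum of $\phi$ when starting from $x$ and following $\pi$. Thus $Q^\pi=w^\top\psi^\pi$. Source $j\in\{1,\dots,N\}$ has its own weights $w_j$ and transitions $P_j$.

Theorem 2 of Abdolshah et al. (2021) asserts that the loss of GPI at $(s,a)$ is at most
$$2H\phi_{\max}|\tilde w-w_j|+\gamma H^2\,|P(s,a)-P_j(s,a)|\,\big(|\mathbf Q^*_{\mathcal T}-\mathbf Q_j^j|+|\mathbf Q_j^j-\mathbf Q_{\mathcal T}^j|\big)+2H\varepsilon(m).\tag{2}$$
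Here $\tilde w$ estimates $w$. The three bold vectors list, for each state, the largest target-optimal, source-optimal and transferred action value. The term $\varepsilon(m)$ is the posterior standard deviation times a factor of order $\sqrt{\log(|\mathbb X|m^2/\delta)}$.

## 3 Method

We use the estimator of SFDE. Each source has a zero-mean GP with kernel $k$, shared by the feature coordinates. It is conditioned on that source's data with noise variance $\sigma_{\mathbf S}^2+\sigma^2$, and on one common target data set with noise variance $\sigma^2$. The posterior mean is linear in the labels, so we multiply all labels by $w^\top$ and work with scalars. Let $\mu_t^j$ be the posterior mean for source $j$ after $t$ rounds.

**Algorithm 1.** The inputs are the source data, a design $x_1,\dots,x_p\in\mathbb X$ and a number of rounds $T$.

1. For $t=1,\dots,T$:
   - Set $\pi_t(s)\in\arg\max_a\max_j\mu^j_{t-1}(s,a)$.
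   - Observe $y_{t,l}=Q^{\pi_t}(x_l)+\text{noise}$ for $l=1,\dots,p$.
   - Add these observations to the target data and update every posterior.
2. Return $\hat\pi(s)\in\arg\max_a\max_j\mu_T^j(s,a)$.

There are $m=pT$ target observations. Given the past, the noises in a round are independent, centred and sub-Gaussian with variance proxy $\sigma^2|w|^2$. This covers the Gaussian measurement model of SFDE. It also covers Monte Carlo returns when $\sigma|w|\ge H/2$. The source data are fixed and arbitrary, and we do not assume that any function is a sample from the GP.

Three points about the protocol should be explicit.

- **Labels.** SFDE keeps a single target data set, collected while running GPI, so we take the labels to measure the running policy. The analysis behind (2) instead treats them as measurements of each source policy.
- **Inputs.** The original analysis takes for granted that the posterior variance vanishes everywhere. We obtain coverage from a fixed design, or from random starts in Corollary 2. We make no claim for inputs taken from the policy's own trajectory, as in the original experiments.
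- **Reward weights.** We take $w$ as known. Using a fixed estimate $\tilde w$ in Theorem 2 adds $2H\phi_{\max}|w-\tilde w|$.

Fix a source and drop the index $j$. Let $C$ be the posterior covariance matrix on $\mathbb X$ given the source data alone. Let $F=C^{1/2}$, with columns $F_x$, and put
$$M=\sigma^{-2}\sum_{l=1}^pF_{x_l}F_{x_l}^\top,\qquad R_t=(I+tM)^{-1}.$$
The usual GP formulas read
$$\mu_t(x)=\mu_0(x)+\sigma^{-2}F_x^\top R_t\sum_{i\le t}\sum_{l}F_{x_l}\big(y_{i,l}-\mu_0(x_l)\big),\qquad \sigma_t^2(x)=F_x^\top R_tF_x.\tag{3}$$

Write $\|f\|_C=\min\{|h|:f=C^{1/2}h\}$ for the reproducing kernel norm. The misfit of the sources is
$$B=\max_j\sup_\pi\|Q^\pi-\mu_0^j\|_{C_j}.$$
It is finite whenever $k$ is strictly positive definite. For singular kernels we assume that it is finite. Completing the square in the regularised least-squares objective gives
$$\|Q^\pi-\mu_0^j\|_{C_j}^2\le\|Q^\pi\|_k^2+\frac{1}{\sigma_{\mathbf S}^2+\sigma^2}\sum_{(x,y)\text{ in source }j}\big(y-Q^\pi(x)\big)^2 .$$

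Finally, fix $\delta\in(0,1)$ and define
$$\bar\sigma=\max_{j,x}\sigma_T^j(x),\qquad \omega_t=\max_{j,x}|R_t^jF_x^j|,\qquad \iota=\ln(6N|\mathbb X|T^2/\delta),$$
$$\varepsilon(m)=|w|\sqrt{2\iota}\,\bar\sigma,\qquad \beta(m)=\frac BT\sum_{t=1}^T\omega_t .$$
The quantity $\varepsilon(m)$ is the confidence width of (2), adjusted for $w$ and for the $N$ sources. The quantity $\beta(m)$ measures the remaining pull of the prior and the source data. Since $R_t^2\preceq R_t$ and $tR_t\preceq TR_T$,
$$\omega_t\le\max_{j,x}\sigma_t^j(x)\le\bar\sigma\sqrt{T/t},\qquad\text{and hence}\qquad\beta(m)\le2B\bar\sigma.\tag{4}$$

### 3.1 Theoretical Analysis

We ask whether target data can undo the effect of a dissimilar source. Theorem 1 is a deterministic bound for greedy policies on accumulated scores. Lemma 1 shows that GP posteriors satisfy its hypothesis. Theorem 2 combines the two.

#### Theorem 1

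*Let $U_0,\dots,U_T:\mathbb X\to\mathbb R$, and let $\pi_{t+1}$ be greedy for $U_t$ for $0\le t\le T$. Put $e_t=U_t-U_{t-1}-Q^{\pi_t}$. Let $\lambda,\Lambda,c,\zeta_1,\dots,\zeta_T\ge0$. Suppose that $\|U_0-\lambda Q^*\|\le\Lambda$ and that, for all $0\le u<t\le T$ and all $(s,a)$,*
$$\Big|\sum_{i=u+1}^t\big(e_i(s,a)-e_i(s,\pi_i)\big)\Big|\le E(u,t):=c\sqrt{t-u}+\sum_{i=u+1}^t\zeta_i.\tag{5}$$
*Then, with $\zeta=\sum_{i\le T}\zeta_i$,*
$$\mathcal L(\pi_{T+1})\le\frac{2H\mathcal L(\pi_1)+6H\Lambda+5H^2\zeta+11H^{5/2}c\sqrt T}{T+\lambda}.$$

**Proof sketch.** Apart from error terms, the cumulative loss is at most $H$ times the total score gained by switching actions. On any interval, that gain is at most the total amount by which the next policy outperforms the policies of the interval. We sum over a random partition whose blocks near time $t$ have length about $t/(2H)$. This bounds the total gain by $1/(2H)$ times the cumulative loss, so the two inequalities can be solved together. Full proofs for this section are in the supplementary material.

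The $T^{-1/2}$ rate does not follow from the usual comparison with value iteration. With step sizes $1/t$, value iteration has error of order $T^{-(1-\gamma)}$ even without noise (Even-Dar & Mansour, 2003).

To handle several sources, regard $(a,j)$ as an action whose second coordinate has no effect on the MDP. GPI is then greedy for the scores
$$U_t(s,(a,j))=t\,\mu_t^j(s,a).\tag{6}$$

#### Lemma 1

*Let each $\pi_t$ be a policy on the enlarged action set, possibly randomised, chosen before round $t$. With probability at least $1-\delta$, the scores (6) satisfy (5) with*
$$c=2\varepsilon(m)\sqrt T,\qquad \zeta\le4T\beta(m)+2T\varepsilon(m),$$
*and $\|e_t\|\le2B\omega_t+\frac32\varepsilon(m)\sqrt T$ for every $t\le T$.*

The posterior mean need not be close to the value of the current policy. The lemma says that the *increments* of $t\mu_t$ are nearly unbiased estimates of that value, which is what our main result needs.

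#### Theorem 2

*For any sources and any design, with probability at least $1-\delta$, the policy returned by Algorithm 1 satisfies, at all $(s,a)$,*
$$Q^*(s,a)-Q^{\hat\pi}(s,a)\le\mathcal L(\hat\pi)\le\frac{2H\,\mathcal L(\pi_1)}{T}+20H^2\beta(m)+32H^{5/2}\varepsilon(m).\tag{7}$$

Dissimilarity enters (7) in two places. The zero-shot loss $\mathcal L(\pi_1)$ is divided by $T$, and the misfit $B$ is multiplied by at most $2\bar\sigma$. The whole bound therefore tends to zero, whereas (2) tends to a constant. For small $m$ and nearly identical environments, a bound of the older form can still be smaller. Two designs make the rate explicit.

*Full sweeps.* Suppose the design lists $\mathbb X$ once and $k$ is strictly positive definite. Then $M=C/\sigma^2$. If $c_0$ is the smallest eigenvalue among the $C_j$, then $\omega_t\le\sigma^2/(t\sqrt{c_0})$, and
$$\varepsilon(m)\le\sigma|w|\sqrt{2\iota/T},\qquad \beta(m)\le\frac{B\sigma^2(1+\ln T)}{T\sqrt{c_0}}.$$
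The effect of dissimilarity is thus $O(\log T/T)$, of lower order than the noise.

*Small designs.* Let $\Gamma_m$ be the maximum of $\frac12\ln\det(I+\sigma^{-2}\mathbf K)$ over kernel matrices $\mathbf K$ of $m$ inputs. Choose the design points one by one to maximise the posterior variance under $k$, with noise variance $\sigma^2/T$. Each choice adds information at least $\frac12\ln(1+T\bar\sigma^2/\sigma^2)$, and the total is at most $\Gamma_m$, as in Srinivas et al. (2010). If $p\ge2\Gamma_m$, this gives $\bar\sigma^2\le4\sigma^2\Gamma_m/m$. For given $B$ and $\Gamma_m$, the size of $\mathbb X$ then enters only through $\iota$.

In the tabular case the benefit of a good source can be read off directly.

#### Corollary 1

*Take $k(x,x')=\mathbf 1\{x=x'\}$ and full sweeps. Suppose source $j$ supplies $n_0$ labels at each $x$, with mean $y^j(x)$. Let $\lambda=n_0\sigma^2/(\sigma_{\mathbf S}^2+\sigma^2)$ and $d=\|\max_jy^j-Q^*\|$. With probability at least $1-\delta$,*
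$$\mathcal L(\hat\pi)\le\frac{(4H+6\lambda)Hd+22H^{5/2}\sigma|w|\sqrt{2\iota T}}{T+\lambda}.$$

For one source with exact successor features, the reward bound of Barreto et al. (2017) and the simulation lemma give
$$d\le2H\phi_{\max}|w-w_1|+\gamma H^2\max_x\mathrm{TV}(P(x),P_1(x)).$$
Both dissimilarity terms now decay as $1/T$. If $0<d\le\sigma|w|$ and $\lambda=\sigma^2|w|^2/d^2$, the bound is $O\big(H^{5/2}\sqrt\iota\,\min\{d,\ \sigma|w|/\sqrt T\}\big)$. The sum of dissimilarity and noise in (2) has become their minimum.

Without sources, the same argument gives loss $O(H^{7/2}\sqrt{\iota/T})$ for synchronous Monte Carlo optimistic policy iteration with sample averages.

The policy may also be updated after every single observation, as in SFDE.

#### Corollary 2

*Let $k$ be strictly positive definite. Suppose each round has one input, drawn independently from a fixed distribution $\nu$ with full support on $\mathbb X$. Then, for any sources, $\mathcal L(\pi_{m+1})=O(\sqrt{\log m/m})$ almost surely.*

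The noise term of (7) has a higher power of $H$ than that of (2). Softening the policy during adaptation removes this difference.

#### Theorem 3

*Let $\ell=\ln(N|\mathcal A|)$ and $\tau=4H^2+4T\beta(m)+3T\varepsilon(m)/\sqrt\ell$. Run Algorithm 1 with*
$$\pi_t(a|s)\propto\sum_j\exp\big((t-1)\mu^j_{t-1}(s,a)/\tau\big),$$
*and return the greedy GPI policy $\hat\pi$ as before. With probability at least $1-\delta$,*
$$\mathcal L(\hat\pi)\le\frac{8H^3\ell}{T}+(20+8\ell)H\beta(m)+12(1+\sqrt\ell)H\varepsilon(m).$$

Any upper bound on $B$ may be used in both the temperature and the guarantee. For full sweeps the leading term is $\tilde O(H\sigma|w|/\sqrt T)$, which Proposition 2 shows to be optimal up to logarithms.

## 4 Examples

We give two analytical examples and report no numerical experiments.

### 4.1 Evaluating Only the Source Policies

**Proposition 1.** *Fix $\gamma$ and let $0<\Delta\le1/4$. There are a source and a target with equal rewards, whose transitions differ by at most $3\Delta$ in total variation, such that GPI on the exact target values of the source-optimal policy loses $\gamma^3H\Delta$ at some pair. Consequently (2) fails when $\varepsilon(m)=0$. For small $\Delta$ it fails even if the transition difference is maximised over $(s,a)$.*

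**Proof.** Take states $s_0,s_1,s_2,s_3,\top,\bot$ and two actions. The states $\top$ and $\bot$ are absorbing. The reward is $1$ at $\top$ and $0$ elsewhere. State $s_0$ leads to $s_1$. At $s_1$, action 1 leads to $s_2$ and action 2 leads to $s_3$. The remaining pairs lead to $\top$ with the probabilities below, and otherwise to $\bot$.

| | $s_2$, either action | $s_3$, action 1 | $s_3$, action 2 |
|---|---|---|---|
| Source | $1/2$ | $1/2-\Delta$ | $1/2-2\Delta$ |
| Target | $1/2$ | $1/2-\Delta$ | $1/2+\Delta$ |

The source-optimal policy takes action 1 at $s_1$ and $s_3$. Its target action values at $s_1$ are $\gamma^2H/2$ and $\gamma^2H(1/2-\Delta)$, so GPI keeps action 1. Since $V^*(s_1)=\gamma^2H(1/2+\Delta)$, the loss at $s_0$ is $\gamma^3H\Delta$.

The right side of (2) is zero at $s_0$. After maximising the transition difference it is $O(\Delta^2)$, because each factor in the dynamics term is $O(\Delta)$. ∎

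The original proof bounds a difference of the form $P\cdot Q-P'\cdot Q'$ by $|(P-P')\cdot(Q-Q')|$, and this step is not valid.

### 4.2 A Lower Bound

**Proposition 2.** *Let $w=1$ and $T\ge\sigma^2/4$. In each of $T$ rounds, a learner chooses a policy $\pi$ and observes $Q^\pi$ at every pair with independent $\mathcal N(0,\sigma^2)$ noise. There are a source and a family of targets, all with the same known reward, such that every learner has $\mathbb E\,\mathcal L(\hat\pi)\ge\gamma H\sigma/(16\sqrt T)$ on some target.*

**Proof.** We use Assouad's method. Take states $1,\dots,n$ with $n=\lceil16H^2\rceil$, two further states $\pm$, and actions $a\in\{\pm1\}$. The reward is $1$ at $+$ and $0$ elsewhere. From $\pm$ the next state is uniform on $\{1,\dots,n\}$.

Let $\Delta=\sigma/(4\sqrt T)$. In the target indexed by $\chi\in\{\pm1\}^n$, the pair $(u,a)$ leads to $+$ with probability $\frac12+\Delta\chi_ua$, and otherwise to $-$. The source has $\Delta=0$.

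Let $\bar a_u$ be the mean action of $\pi$ at $u$, and let $v^\pi$ be the average of $V^\pi$ over $1,\dots,n$. Then
$$v^\pi=\frac{\gamma}{1-\gamma^2}\Big(\frac12+\frac\Delta n\sum_u\chi_u\bar a_u\Big),\qquad Q^\pi(u,a)=\gamma\big(\tfrac12+\Delta\chi_ua\big)+\gamma^2v^\pi,$$
and $Q^\pi(\pm,a)=r(\pm)+\gamma v^\pi$.

Flipping one $\chi_u$ changes $v^\pi$ by at most $2\Delta H/n$. There are at most $4n$ pairs, so $Q^\pi$ changes by at most $2\sqrt2\Delta+4\Delta H/\sqrt n\le4\Delta$ in Euclidean norm, for every $\pi$. By the chain rule, the Kullback–Leibler divergence between the two observation laws is at most $8T\Delta^2/\sigma^2=1/2$. By Pinsker's inequality their total variation distance is at most $1/2$.

For uniform $\chi$, the output therefore takes the wrong action at each $u$ with probability at least $1/4$. Hence $\mathbb E[v^*-v^{\hat\pi}]\ge\gamma\Delta/(2(1-\gamma^2))\ge\gamma H\Delta/4$. ∎

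## 5 Conclusion

Given coverage and measurements of the running policy, GPI on pooled GP successor features reaches the target optimum at the square-root rate, however dissimilar the sources are. Under Boltzmann exploration the leading term is optimal up to logarithms. For the purely greedy rule, the best exponent of $H$ in the noise term lies between $1$ and $5/2$, and we leave it open.

## 6 Supplementary Materials

### 6.1 Theoretical Proofs

Write $\varepsilon=\varepsilon(m)$, $\beta=\beta(m)$, $z_t=V^*-V^{\pi_t}\ge0$ and $Z=\sum_{t=1}^Tz_t$. Vector inequalities hold coordinatewise.

Theorems 1 and 3 share an identity. For any functions $\Phi_t:\mathcal S\to\mathbb R$, define
$$g_t(s,a)=\Phi_t(s)-U_t(s,a),\qquad \kappa_t=\Phi_t-\Phi_{t-1}-(U_t-U_{t-1})(\cdot,\pi_t),\qquad\kappa=\sum_{t=1}^T\kappa_t.$$
Substituting $Q^{\pi_i}=U_i-U_{i-1}-e_i$ into $A^{\pi_i}(s,a)=Q^{\pi_i}(s,a)-Q^{\pi_i}(s,\pi_i)$ and summing gives
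$$\sum_{i=u+1}^tA^{\pi_i}(s,a)=\sum_{i=u+1}^t\kappa_i(s)+g_u(s,a)-g_t(s,a)-\sum_{i=u+1}^t\big(e_i(s,a)-e_i(s,\pi_i)\big).\tag{8}$$

#### Proof of Theorem 1

Step 1 is the reduction to per-state regret of Even-Dar et al. (2009). Step 2, with no noise and intervals of length one, is the improvement argument that Agarwal et al. (2021) use for natural policy gradient. The probabilities in Step 3 resemble the step sizes of Jin et al. (2018), but here they appear only in the analysis.

Take $\Phi_t(s)=\max_aU_t(s,a)$, so that $g_t\ge0$. Since $\pi_t$ is greedy for $U_{t-1}$, we have $\kappa_t=\Phi_t-U_t(\cdot,\pi_t)\ge0$.

**Step 1: loss is controlled by switching.** Apply (8) with $u=0$, $t=T$ and $a=\pi^*(s)$. The assumption on $U_0$ gives $g_0(s,\pi^*)\le2\Lambda$. Multiplying by $G_{\pi^*}$ and using (1),
$$\|Z\|\le H\big(\|\kappa\|+2\Lambda+E(0,T)\big).\tag{9}$$

**Step 2: switching is controlled by improvement.** Apply (8) with $a=\pi_{t+1}(s)$, for which $g_t(s,a)=0$. This gives
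$$\sum_{i=u+1}^tA^{\pi_i}(\cdot,\pi_{t+1})\ge\sum_{i=u+1}^t\kappa_i-E(u,t).$$
Multiply by $G_{\pi_{t+1}}$. By (1), the left side becomes $\sum_i(z_i-z_{t+1})$. Since $\kappa_i\ge0$ and $G_{\pi_{t+1}}\ge I$,
$$\sum_{i=u+1}^t\kappa_i\le\sum_{i=u+1}^tz_i-(t-u)z_{t+1}+HE(u,t).\tag{10}$$

**Step 3: a random partition.** Let $\theta=1/(2H)$ and $\bar n_t=1+\theta(t-1)$. Mark the times $0$ and $T$. Mark each $t\in\{1,\dots,T-1\}$ independently with probability $\alpha_t=(1-\theta)/\bar n_t$. The marks are the only randomness in this proof.

Let $n_t$ be the distance from $t$ to the last mark strictly before $t$. It is independent of whether $t$ is marked. We have $n_1=1$ and $\mathbb En_{t+1}=1+(1-\alpha_t)\mathbb En_t$, so $\mathbb En_t=\bar n_t$ by induction.

Summing (10) over the intervals between consecutive marks gives
$$\kappa\le Z-\sum_{\text{marked }t\ge1}n_tz_{t+1}+Hc\sum_{\text{marked }t\ge1}\sqrt{n_t}+H\zeta .$$
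Drop the nonpositive term $-n_Tz_{T+1}$ and take expectations. For $t<T$, the expected coefficient of $z_{t+1}$ is $\alpha_t\bar n_t=1-\theta$. The first two terms therefore contribute
$$Z-(1-\theta)(Z-z_1)\le\theta Z+z_1.$$
By Jensen's inequality and $\bar n_t\ge\theta t$,
$$\mathbb E\sum_{\text{marked }t\ge1}\sqrt{n_t}\le\sqrt T+\sum_{t<T}\alpha_t\sqrt{\bar n_t}\le\sqrt T+2\sqrt{T/\theta}\le4\sqrt{HT}.$$
Hence
$$\|\kappa\|\le\frac{\|Z\|}{2H}+\mathcal L(\pi_1)+4cH^{3/2}\sqrt T+H\zeta.$$
Insert this in (9) and use $E(0,T)=c\sqrt T+\zeta$ and $H\ge1$:
$$\|Z\|\le2H\mathcal L(\pi_1)+4H\Lambda+4H^2\zeta+10cH^{5/2}\sqrt T.\tag{11}$$

**Step 4: the last policy.** The assumption on $U_0$ also gives $g_0(s,a)\ge\lambda\big(V^*(s)-Q^*(s,a)\big)-2\Lambda$. By (1),
$$G_{\pi_{T+1}}\big(V^*-Q^*(\cdot,\pi_{T+1})\big)=z_{T+1}.$$
Apply (8) with $u=0$, $t=T$ and $a=\pi_{T+1}(s)$. Discard $\kappa\ge0$ and multiply by $G_{\pi_{T+1}}$ to get
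$$Z-Tz_{T+1}\ge\lambda z_{T+1}-H\big(2\Lambda+c\sqrt T+\zeta\big).$$
Together with (11), this proves the theorem. ∎

#### Proof of Lemma 1

**Decomposition.** Fix a source. Write $Q^{\pi_t}-\mu_0=Ff_t$ with $|f_t|\le B$, and put
$$\eta_t=\sigma^{-2}\sum_lF_{x_l}\big(y_{t,l}-Q^{\pi_t}(x_l)\big).$$
For a fixed vector $v$, the variable $v^\top\eta_t$ is conditionally centred and sub-Gaussian with proxy $|w|^2v^\top Mv$.

By (3), $\mu_t=\mu_0+Fh_t$ with $h_t=R_t\sum_{i\le t}(Mf_i+\eta_i)$. Therefore
$$h_t-h_{t-1}=R_t\big(M(f_t-h_{t-1})+\eta_t\big).$$
Now use $t\mu_t-(t-1)\mu_{t-1}=\mu_{t-1}+tF(h_t-h_{t-1})$ and $tR_tM=I-R_t$. This gives $e_t=b_t+\xi_t$, where
$$b_t(x)=F_x^\top R_t(h_{t-1}-f_t),\qquad \xi_t(x)=t\,F_x^\top R_t\eta_t .$$

**The martingale part.** The conditional proxy of $\xi_t(x)$ is
$$|w|^2t^2F_x^\top R_tMR_tF_x\le|w|^2t\,\sigma_t^2(x)\le|w|^2T\bar\sigma^2 .$$
The variable $\xi_t(s,\pi_t)$ is a convex combination of such variables, with weights fixed before round $t$. By convexity of the exponential it has the same proxy. The sub-Gaussian martingale inequality shows that each bound
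$$\Big|\sum_{i=u+1}^t\xi_i(x)\Big|\le\varepsilon\sqrt{T(t-u)},\qquad\Big|\sum_{i=u+1}^t\xi_i(s,\pi_i)\Big|\le\varepsilon\sqrt{T(t-u)}\tag{12}$$
fails with probability at most $2e^{-\iota}$.

**The remainder.** The operator norm of $(t-1)R_{t-1}M$ is at most one. The terms of $b_t(x)$ involving $f_1,\dots,f_t$ therefore total at most $2B\omega_t$ in absolute value.

The remaining term is $F_x^\top R_tR_{t-1}\sum_{i<t}\eta_i$. Since $(t-1)R_{t-1}MR_{t-1}\preceq I/4$, its proxy is at most $|w|^2\omega_t^2/4$. By (4), each bound
$$|b_t(x)|\le2B\omega_t+\tfrac12\varepsilon\sqrt{T/t}\tag{13}$$
fails with probability at most $2e^{-\iota}$.

**Union bound.** Over all sources, (12) and (13) comprise at most $3N|\mathbb X|T^2$ events. They all hold with probability at least $1-\delta$. Then (5) holds with $c=2\varepsilon\sqrt T$ and $\zeta_t=4B\omega_t+\varepsilon\sqrt{T/t}$, and $\sum_t\zeta_t\le4T\beta+2T\varepsilon$. The bound on $\|e_t\|$ follows from (13) and from (12) with $u=t-1$. ∎

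#### Proof of Theorem 2

For the scores (6) we have $U_0=0$, so $\pi_1$ is greedy for $U_0$. Every later GPI policy is greedy for its score, and $\hat\pi=\pi_{T+1}$. On the event of Lemma 1, apply Theorem 1 to the enlarged action set with $\lambda=\Lambda=0$:
$$\mathcal L(\hat\pi)\le\frac{2H\mathcal L(\pi_1)}T+5H^2(4\beta+2\varepsilon)+22H^{5/2}\varepsilon .$$
This implies (7). ∎

#### Proof of Corollary 1

Here $\mu_t^j(x)$ is a positive multiple of $\lambda y^j(x)+\sum_{i\le t}y_i(x)$, and the multiplier depends only on $t$. So GPI is greedy for
$$U_t=\lambda\max_jy^j+\sum_{i\le t}y_i.$$
The errors $e_t$ are exactly the observation noises. The union bound used for (12) gives (5) with $c=2\sigma|w|\sqrt{2\iota}$ and $\zeta=0$. We may take $\Lambda=\lambda d$. The first policy is greedy for a function within $d$ of $Q^*$, so (1) gives $\mathcal L(\pi_1)\le2Hd$. Apply Theorem 1. ∎

#### Proof of Corollary 2

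Fix a source. Let $(x_t,y_t)$ be the observation in round $t$, let $\mathbf 1_x$ be the indicator vector of $x$, and put
$$J_t=\sigma^2C^{-1}+\sum_{i\le t}\mathbf 1_{x_i}\mathbf 1_{x_i}^\top.$$
Then $J_t\mu_t=\sigma^2C^{-1}\mu_0+\sum_{i\le t}\mathbf 1_{x_i}y_i$, and so
$$\mu_t-\mu_{t-1}=J_t^{-1}\mathbf 1_{x_t}\big(y_t-\mu_{t-1}(x_t)\big).$$

Three facts hold almost surely. First, Hoeffding's inequality and the Borel–Cantelli lemma give $tJ_t^{-1}=\operatorname{diag}(\nu)^{-1}+O(\sqrt{\log t/t})$. Second, the martingale strong law gives $\sum_{i\le t}|y_i|=O(t)$. Third, these two imply $\sup_t\|\mu_t\|<\infty$.

For the scores (6), we can therefore write $e_t=\xi_t+b_t$ with
$$\xi_t=\frac{\mathbf 1_{x_t}\big(y_t-\mu_{t-1}(x_t)\big)}{\nu(x_t)}-\big(Q^{\pi_t}-\mu_{t-1}\big),\qquad\|b_t\|=O\Big((1+|y_t|)\sqrt{\log(t+1)/t}\Big).$$
Summation by parts gives $\sum_{t\le T}\|b_t\|=O(\sqrt{T\log T})$.

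The $\xi_t$ are martingale differences. For each integer $L$, the entries of $\xi_t\mathbf 1\{\max_j\|\mu^j_{t-1}\|\le L\}$ are conditionally sub-Gaussian with a constant proxy. Apply a union bound to the $O(T^2)$ sums of the two types in (12), allowing failure probability $2T^{-4}$ for each. By Borel–Cantelli, these truncated sums are almost surely $O(\sqrt{(t-u)\log T})$, uniformly over $u<t\le T$. Almost surely, the truncation is never active for some $L$.

Thus (5) holds with $c=O(\sqrt{\log T})$ and $\zeta=O(\sqrt{T\log T})$. Theorem 1 is deterministic, so it applies to each sample path with $T=m$. ∎

#### Proof of Theorem 3

We combine Lemma 1 with the second-order bound for exponential weights (Cesa-Bianchi et al., 2007). If $T<\ell$, the claimed bound exceeds $H$ and there is nothing to prove. Assume $T\ge\ell$ and work on the event of Lemma 1. Then
$$E:=E(0,T)\le4T(\beta+\varepsilon),\qquad\|e_t\|\le\tau,\qquad\sum_{t\le T}\|e_t\|^2\le8T^2\beta^2+\tfrac92T^2\varepsilon^2.$$

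On the enlarged action set, $\pi_t\propto\exp(U_{t-1}/\tau)$. Take
$$\Phi_t(s)=\tau\ln\Big(\frac1{N|\mathcal A|}\sum_{a,j}e^{U_t(s,(a,j))/\tau}\Big).$$
Then $g_0=0$ and $g_T\ge-\tau\ell$. At a greedy action, $g_T\le0$.

Fix $s$ and let $q=Q^{\pi_t}(s,\cdot)-V^*(s)+e_t(s,\cdot)$. By the definition of $\kappa_t$,
$$\kappa_t(s)=\tau\ln\mathbb E_{\pi_t}e^{q/\tau}-\mathbb E_{\pi_t}q.$$
Jensen's inequality gives $\kappa_t\ge0$. Since $q\le\tau$ and $e^v\le1+v+v^2$ for $v\le1$, we also have $\kappa_t(s)\le\mathbb E_{\pi_t}q^2/\tau$.

The quantity $V^*(s)-Q^{\pi_t}(s,\cdot)$ lies in $[0,H]$ and has mean $z_t(s)$ under $\pi_t$. Hence $\kappa_t\le\frac2\tau(Hz_t+\|e_t\|^2)$. Summing and using the choice of $\tau$,
$$\|\kappa\|\le\frac{\|Z\|}{2H}+4T\beta+3T\varepsilon\sqrt\ell .$$

Apply (8) on the whole time range at the optimal action, and use (1). This gives $\|Z\|\le H(\|\kappa\|+\tau\ell+E)$, so
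$$\|Z\|\le2H\big(4T\beta+3T\varepsilon\sqrt\ell+\tau\ell+E\big).$$

Finally, (8) at the greedy action gives $\sum_{t\le T}A^{\pi_t}(\cdot,\hat\pi)\ge-E$. By (1), $T\mathcal L(\hat\pi)\le\|Z\|+HE$. Substituting $\tau$ and the bound on $E$ completes the proof. ∎
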